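# Contiguity and second-order Bahadur–Kiefer theory for order statistics of weakly dependent linear processes

Claude

*Autonomous unpublished manuscript*

We show that the central order statistics of a short-memory linear process and those of an i.i.d. sample with the same marginal law are mutually contiguous, and we identify the limit of the likelihood ratio. The innovations are assumed to have finite Fisher information, and the filter to have no zero on the unit circle. Hence every bound in probability for central order statistics of independent observations holds for the linear process too, as does the Komlós–Major–Tusnády rate. We also find the fluctuations in Kiefer's theorem on the supremum of the Bahadur–Kiefer process. Their limit law is explicit, does not depend on the process, and appears to be new even for i.i.d. sequences.

*Keywords:* Bahadur–Kiefer process; contiguity; empirical processes; linear processes; order statistics; strong approximation

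## 1. Introduction

Let $\{\epsilon_i, i\in\mathbb Z\}$ be independent copies of a random variable $\epsilon$, and let

$$X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0=1 .$$

Write $F$, $f$ and $Q$ for the distribution function, density and quantile function of $X_1$. The empirical versions of $F$ and $Q$, based on $X_1,\dots,X_n$, are $F_n$ and $Q_n$. Let $E_n$ be the empirical distribution function of $U_i=F(X_i)$, $i\le n$. The objects of this paper are the processes

$$\alpha_n(y)=n^{1/2}(E_n(y)-y),\qquad u_n(y)=n^{1/2}(y-E_n^{-1}(y)),\qquad q_n(y)=n^{1/2}(Q(y)-Q_n(y)),$$

and the *Bahadur–Kiefer process* $R_n=\alpha_n-u_n$. For a fixed interval $[a,b]\subset[0,1]$, let $\|\cdot\|$ be the supremum norm on $[a,b]$.

Suppose first that the observations are independent. Bahadur [3] discovered that $R_n(y)$ is of much smaller order than $\alpha_n(y)$. For $[a,b]=[0,1]$, Kiefer [15] proved that

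$$\frac{n^{1/2}\|R_n\|^2}{\|\alpha_n\|\log n}\to1\quad\text{in probability},\tag{1}$$

and found the almost sure order $n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}$ of $\|R_n\|$. Shorack [21] approached Kiefer's theorem through the Gaussian approximation of Komlós, Major and Tusnády [16]. Deheuvels and Mason [8] showed that (1) holds almost surely.

The same rates were later recovered for several kinds of dependent data. Babu and Singh [2] treated $\phi$-mixing sequences. For linear processes, Wu [22] obtained the i.i.d. rate at a single quantile. Kulik [17] obtained the i.i.d. rate for $\|R_n\|$ under a condition which, for $c_k$ of order $k^{-\tau}$, amounts to $\tau>5/2$. Kernel density estimators also behave as if the data were independent [20, 23], and Neumann [18] coupled them with estimators based on an independent sample. Each of these results concerns a particular kind of statistic and has its own proof.

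Our main aim is to prove one theorem that covers all statistics of the central order statistics. Once the time order and the tails are discarded, a sample from the linear process is *contiguous* to an i.i.d. sample from $F$. The likelihood ratio is asymptotically that of the two Gaussian limits of the empirical processes (Theorem 2.1).

One consequence is a Gaussian approximation of $\alpha_n$, in probability, with the i.i.d. rate $n^{-1/2}\log n$. For comparison, the approximations in [6, 7] are almost sure and sequential, but their rate is at best $n^{-1/6}$, up to logarithms. The result closest in spirit to Theorem 2.1 is that of Han and Niles-Weed [11], who compare a randomly permuted sample of independent, non-identically distributed variables with an i.i.d. sample.

Our second aim is to find the fluctuations in (1). Theorem 2.3 gives the centering and the limit law. We prove it for i.i.d. sequences, and Theorem 2.1 carries it over to linear processes.

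The letter $C$ stands for constants that do not depend on $n$ and may vary from line to line. We write $\|Z\|_2=(\mathrm EZ^2)^{1/2}$ for random variables, $|g|_2=(\int g^2)^{1/2}$ for functions, and $|x|$ for the Euclidean norm. The total variation norm is $\|\nu\|_{TV}=\sup_{|H|\le1}|\int H\,d\nu|$. The standard normal density is $\phi$, and $\Rightarrow$ denotes weak convergence.

## 2. Results

We use the following conditions.

- **(A1)** $\mathrm E|\epsilon|^p<\infty$ and $\sum_k|c_k|^{p/2}<\infty$ for some $p\in(0,2]$.
- **(A2)** $\epsilon$ has an absolutely continuous density $f_\epsilon$ with $\int (f_\epsilon')^2/f_\epsilon<\infty$.
- **(A3)** $\sum_kc_kz^k\ne0$ for $|z|=1$.
- **(K)** $0<a<b<1$, and $f>0$ on $[Q(a),Q(b)]$.

When the variance is finite, (A1) is just $\sum_k|c_k|<\infty$. Condition (A2) holds for Gaussian, Laplace, Student and Cauchy innovations, among others, and it makes $f$ continuous.

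Let $\alpha_n^0$ be the empirical process of $n$ independent uniform variables, and $B$ a Brownian bridge. Let $G$ be the continuous centered Gaussian process with

$$\mathrm EG(y)G(y')=\sum_{k\in\mathbb Z}\mathrm{Cov}(1_{\{U_0\le y\}},1_{\{U_k\le y'\}});$$

its existence is part of Proposition 3.1. In the next two statements all processes are restricted to $[a,b]$. Knowing this restriction of $\alpha_n$ is the same as knowing the order statistics in $[Q(a),Q(b)]$ together with their ranks.

**Theorem 2.1.** *Assume (A1)–(A3) and (K). Then the laws of $\alpha_n$ and $\alpha_n^0$ are mutually contiguous: for any measurable sets $A_n$ of paths,*

$$P(\alpha_n\in A_n)\to0\iff P(\alpha_n^0\in A_n)\to0 .$$

*More precisely, the law of $\alpha_n$ has a density $\ell_n$ with respect to that of $\alpha_n^0$, and the law of $G$ has a strictly positive density $\ell$ with respect to that of $B$. If $B_n$ are Brownian bridges with $\|\alpha_n^0-B_n\|\to0$ in probability, then*

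$$\mathrm E\,|\ell_n(\alpha_n^0)-\ell(B_n)|\to0 .\tag{2}$$

**Corollary 2.2.** *Under the same conditions, let $S_n$ be any real measurable functionals.*

(i) *$S_n(\alpha_n)=O_P(1)$ if and only if $S_n(\alpha_n^0)=O_P(1)$. The same holds for $o_P(1)$.*

(ii) *If $(\alpha_n^0,S_n(\alpha_n^0))\Rightarrow(B,S)$, then $(\alpha_n,S_n(\alpha_n))\Rightarrow(G,S')$, where the law of $S'$ given $G=w$ is the law of $S$ given $B=w$. In particular, a limit independent of $B$ is not affected by the dependence.*

(iii) *There is an absolute constant $C_0$ such that $\alpha_n$ can be coupled with a copy $G_n$ of $G$ so that*

$$P(\|\alpha_n-G_n\|>C_0n^{-1/2}\log n)\to0 .$$

To refine (1), define

$$T_n=\frac{n^{1/2}\|R_n\|^2}{\|\alpha_n\|}-\log\frac{128\,n\,\|\alpha_n\|^2}{\pi(\log n)^3},$$

and let $I_0(z)=\sum_{k\ge0}(z/2)^{2k}/(k!)^2$ be the modified Bessel function.

**Theorem 2.3.** *Assume either that the $X_i$ are i.i.d. with $F$ continuous and $0\le a<b\le1$, or that (A1)–(A3) and (K) hold. Then $T_n$ is asymptotically independent of $\alpha_n$ restricted to $[a,b]$, and*

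$$\lim_{n\to\infty}P(T_n\le x)=\frac1{I_0(2e^{-x/4})^2},\qquad x\in\mathbb R .$$

*If (K) holds and $f$ is Lipschitz, then $R_n$ may be replaced by $\alpha_n-f(Q)q_n$.*

Under (A2), $f$ is automatically Lipschitz unless the sequence is i.i.d. The theorem shows that the ratio in (1) equals $1-3\log\log n/\log n+O_P(1/\log n)$.

## 3. Proof of Theorem 2.1

The i.i.d. case is trivial, so fix $m\ge1$ with $c_m\ne0$. Put $U=(U_1,\dots,U_n)$.

We perturb each $U_i$ by a small independent noise that preserves the uniform law. The main step is to show that this hardly changes the law of the order statistics, uniformly in $n$ (Section 3.2). The law of the perturbed central order statistics depends asymptotically only on the weak limit of the empirical process (Section 3.3). Finally, the two weak limits have equivalent laws (Section 3.4). The linear structure is used only in Section 3.1.

### 3.1. Estimates for the linear process

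By (A2) and the Cauchy–Schwarz inequality, $f_\epsilon'$ is integrable. Hence $f_\epsilon$ is bounded and uniformly continuous, and $f_\epsilon,f_\epsilon'\in L^2$. For $g\in L^2(\mathbb R)$ and $l\in\{0,m\}$, put $g_l(x)=\mathrm Eg(x+c_l\epsilon)$. Then

$$\mathrm Eg^2(x+c_l\epsilon)\le C|g|_2^2,\qquad |g_l(x)-g_l(x')|\le C|g|_2\min(1,|x-x'|).\tag{3}$$

Let $X_{i,i-1}=X_i-\epsilon_i$. Since $f(x)=\mathrm Ef_\epsilon(x-X_{0,-1})$, (3) with $l=m$ shows that $f$ is Lipschitz. By (K), there is an open interval $J^*\supset[a,b]$, with closure in $(0,1)$, such that $f$ is positive on a neighborhood of the interval $Q(\bar J^*)$.

**Proposition 3.1.** *There are random variables $V_i$ with $\mathrm EV_i^2\le C$ for which the following hold.*

**(P1)** *$U$ has a density. If $\varphi$ is bounded and measurable, is Lipschitz in $u_i$ uniformly in the other variables, and vanishes for $u_i\notin J^*$, then $\mathrm E\,\partial_i\varphi(U)=\mathrm E\,\varphi(U)V_i$.*

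**(P2)** *For every bounded $g$ vanishing off $J^*$,*

$$\mathrm{Var}\Big(\sum_{i=1}^ng(U_i)\Big)+\mathrm E\Big(\sum_{i=1}^ng(U_i)V_i\Big)^2\le Cn|g|_2^2 .$$

**(P3)** *Let $N(I)=\#\{i\le n:U_i\in I\}$. There is an event $D_n$ with $P(D_n)\le C/n$ such that, for every interval $I\subset J^*$,*

$$P(N(I)<n|I|/8,\ D_n^c)\le e^{-n|I|/8}.$$

**(P4)** *On $\bar J^*$, $\alpha_n\Rightarrow G$, the covariances converge, and $G$ is continuous.*

**Proof.** (P1) The map $(\epsilon_1,\dots,\epsilon_n)\mapsto(X_1,\dots,X_n)$ is triangular with unit diagonal. So $X=(X_1,\dots,X_n)$ has a density, and so does $U$.

By (A3) and Wiener's lemma, $1/\sum_kc_kz^k=\sum_{k\in\mathbb Z}\tilde c_kz^k$ on the unit circle, with $\sum|\tilde c_k|<\infty$. Put

$$\psi=-f_\epsilon'/f_\epsilon,\qquad s_i=\sum_{k\in\mathbb Z}\tilde c_k\psi(\epsilon_{i+k}).$$

For $\varphi\in C_b^1(\mathbb R^n)$, integration by parts in $\epsilon_j$ gives

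$$\mathrm E\varphi(X)\psi(\epsilon_j)=\sum_{l=1}^nc_{l-j}\mathrm E\,\partial_l\varphi(X),$$

where $c_k=0$ for $k<0$. Multiplying by $\tilde c_{j-i}$ and summing over $j$, we get $\mathrm E\varphi(X)s_i=\mathrm E\,\partial_i\varphi(X)$. As $X$ has a density, mollification extends this identity to bounded measurable functions that are uniformly Lipschitz in $x_i$. Applying it to $\varphi(F(x_1),\dots,F(x_n))/f(x_i)$ yields (P1) with

$$V_i=\Big(\frac{s_i}{f(X_i)}+\frac{f'(X_i)}{f^2(X_i)}\Big)1_{\{U_i\in J^*\}} .$$

Functions of $u_i$ alone show that $\mathrm E(V_i\mid U_i)=0$.

(P2) We use martingale projections, as in [22]. Let $\mathcal F_j=\sigma(\epsilon_i,i\le j)$ and $\mathcal P_j=\mathrm E(\cdot|\mathcal F_j)-\mathrm E(\cdot|\mathcal F_{j-1})$. The sum of $n$ consecutive shifts of a square integrable variable $Z$ has standard deviation at most $n^{1/2}\sum_j\|\mathcal P_{-j}Z\|_2$.

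Take $Z=g(X_0)\chi(\epsilon_{-k})$, with $g\in L^2(\mathbb R)$, $k\in\mathbb Z$ and $\chi\in\{1,\psi\}$. Choose $l\in\{0,m\}$ different from $k$. By (3), $\|Z\|_2\le C|g|_2$, which bounds the terms with $j=k$ or $0\le j\le m$. The other terms with $j<0$ vanish. For $j>m$, $j\ne k$, first integrate out $\epsilon_{-l}$, which does not change $\mathcal P_{-j}Z$. Then replace $\epsilon_{-j}$ by an independent copy $\epsilon'$. By (3),

$$\|\mathcal P_{-j}Z\|_2\le C|g|_2\,\|\min(1,|c_j(\epsilon-\epsilon')|)\|_2\le C|g|_2|c_j|^{p/2}.$$

Thus $\mathrm{Var}\sum_{i\le n}g(X_i)\chi(\epsilon_{i-k})\le Cn|g|_2^2$, uniformly in $k$. This gives (P2), because $\sum|\tilde c_k|<\infty$, the functions $1/f$ and $f'$ are bounded on $Q(J^*)$, and $\mathrm Eg(U_i)V_i=0$.

(P3) Put $F_n^*(x)=n^{-1}\sum_{i\le n}F_\epsilon(x-X_{i,i-1})$, where $F_\epsilon$ is the distribution function of $\epsilon$, and let $f_n^*$ be its derivative. The preceding argument, with $Z=f_\epsilon(x-X_{0,-1})$ and $l=m$, gives

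$$\sup_x\mathrm E(f_n^*(x)-f(x))^2\le C/n.\tag{4}$$

Let $D_n$ be the event that $f_n^*<f/2$ somewhere on $Q(\bar J^*)$. Both functions inherit the modulus of continuity of $f_\epsilon$. So (4), applied on a fixed finite grid, gives $P(D_n)\le C/n$.

Off $D_n$ we have $A(I):=\sum_{i\le n}P(U_i\in I|\mathcal F_{i-1})\ge n|I|/2$. Since $1-(1-e^{-1})x\le e^{-x/2}$ for $x\ge 0$, successive conditioning gives $\mathrm E\exp(A(I)/2-N(I))\le1$. Markov's inequality now gives (P3).

(P4) The projections of $Z=1_{\{X_0\le x\}}$ have summable norms by the same argument. By Hannan's theorem [12], this implies convergence of the finite-dimensional distributions and of the covariances.

For tightness, split $n^{1/2}(F_n-F)$ into a differentiable part and a martingale part, as in [17, 22]. The part $n^{1/2}(F_n^*-F)$ is equicontinuous in probability on compact intervals, by (4). For $M_n=n^{1/2}(F_n-F_n^*)$, Burkholder's inequality and the boundedness of $f_\epsilon$ give

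$$\mathrm E|M_n(x)-M_n(x')|^4\le C\big((x-x')^2+|x-x'|/n\big).$$

Since $F_n$ is monotone and $F_n^*$ is Lipschitz with a fixed constant, this gives tightness with continuous limits, as in the proof of Theorem 22.1 in [5]. $\square$

### 3.2. Perturbing the sample

The gradient of a smoothed *symmetric* function has nearly equal components at nearby coordinates. The next lemma makes this quantitative, with no dependence on the dimension.

**Lemma 3.2.** *Let $H:\mathbb R^N\to[-1,1]$ be measurable and symmetric, and put $\Psi(x)=\mathrm EH(x+\sqrt tZ)$ with $Z$ standard normal in $\mathbb R^N$. Fix $x$ and a partition of $\{1,\dots,N\}$ such that $|x_i-x_j|\le\delta$ whenever $i,j$ are in the same class. Let $\Pi$ be the orthogonal projection that averages a vector over each class. Then*

$$|\nabla\Psi(x)|\le t^{-1/2},\qquad|\nabla\Psi(x)-\Pi\nabla\Psi(x)|\le\sqrt7\,\delta/t .$$

**Proof.** With $\xi=x+\sqrt tZ$, we have $\partial_i\Psi(x)=t^{-1}\mathrm EH(\xi)(\xi_i-x_i)$. The first bound is Bessel's inequality.

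Let $i\ne j$ be in the same class. Put $d=x_i-x_j$ and $W=\xi_i-\xi_j\sim N(d,2t)$. By symmetry, $H(\xi)$ is a function of $|W|$, of $\xi_i+\xi_j$ and of the remaining coordinates. The last two are jointly independent of $W$. Therefore

$$\partial_i\Psi(x)-\partial_j\Psi(x)=t^{-1}\mathrm EH(\xi)\eta_{ij},$$

where

$$\eta_{ij}=\mathrm E(W\mid|W|)-d=W\tanh\frac{Wd}{2t}-d .$$

The variable $\eta_{ij}$ is centered. If $d^2>t$, its variance is at most $2t\le7d^2$. If $d^2\le t$, its variance is at most $d^2\mathrm EW^4/(4t^2)\le25d^2/4$. Variables belonging to disjoint pairs are independent. So for any family of disjoint pairs, each within a class, Bessel's inequality gives

$$\sum_{\text{pairs}}(\partial_i\Psi(x)-\partial_j\Psi(x))^2\le7\delta^2/t^2.\tag{5}$$

In each class of size $r\ge2$, choose $\lfloor r/2\rfloor$ disjoint pairs uniformly at random. The expected contribution of this class to (5) is $2\lfloor r/2\rfloor/(r-1)\ge1$ times the sum of squared deviations of $\partial_i\Psi(x)$ from the class average. This proves the second bound. $\square$

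Fix an open interval $J$ with $[a,b]\subset J$ and $\bar J\subset J^*$. Let $\varrho:\mathbb R\to\bar J$ be the folding map, which is the identity on $\bar J$ and is even about both endpoints. With standard normal variables $Z_i$, independent of each other and of everything else, define $\xi^t(u)\in[0,1]^n$ by

$$\xi_i^t(u)=\varrho(u_i+\sqrt tZ_i)\ \text{ if }u_i\in J,\qquad \xi_i^t(u)=u_i\ \text{ otherwise}.$$

Thus the points in $J$ perform independent reflecting Brownian motions. The law of an i.i.d. uniform sample is preserved.

**Proposition 3.3.** *For all $n$, all $t\le1$ and all symmetric measurable $H:[0,1]^n\to[-1,1]$,*

$$|\mathrm EH(\xi^t(U))-\mathrm EH(U)|\le Ct^{1/6}.$$

**Proof.** We differentiate along the semigroup, as in the generator approach to Stein's method [4].

Let $\Psi_t(u)=\mathrm EH(\xi^t(u))$. Fix the coordinates that lie outside $J$. As a function of the others, $\Psi_t$ has the form considered in Lemma 3.2. It solves the heat equation, and $\partial_i\Psi_t$ vanishes when $u_i$ is an endpoint of $J$. Hence (P1) applies to $\varphi=1_{\{u_i\in J\}}\partial_i\Psi_t$, and

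$$\frac d{dt}\mathrm E\Psi_t(U)=\frac12\,\mathrm E\sum_{i:\,U_i\in J}\partial_i^2\Psi_t(U)=\frac12\,\mathrm E\langle\nabla\Psi_t(U),V\rangle.\tag{6}$$

Here both vectors are indexed by $\{i:U_i\in J\}$.

Divide $J$ into $2^k$ equal intervals $I$, and let $\Pi_k$ average over the classes $\{i:U_i\in I\}$. Then

$$|\Pi_kV|^2=\sum_{I:\,N(I)>0}\frac1{N(I)}\Big(\sum_{i}1_I(U_i)V_i\Big)^2 .$$

Let $\Omega_k$ be the event that $N(I)\ge n|I|/8$ for all these intervals. By (P2), $\mathrm E(|\Pi_kV|^2;\Omega_k)\le C2^k$. By (P3),

$$nP(\Omega_k^c)\le C+n\min\big(1,2^ke^{-n|J|2^{-k}/8}\big)\le C(k+1)2^k .$$

On $\Omega_k^c$ we use $|\Pi_kV|\le|V|$ and $\mathrm E|V|^2\le Cn$. The Cauchy–Schwarz inequality then gives

$$\mathrm E|\Pi_kV|\le C(k+1)^{1/2}2^{k/2}\le C2^{2k/3}.\tag{7}$$

The $U_i$ are almost surely distinct, so $\Pi_k$ is eventually the identity. The partitions are nested. Writing $\nabla=\nabla\Psi_t(U)$, we thus have, for any $k_0$,

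$$\langle\nabla,V\rangle=\langle\nabla,\Pi_{k_0}V\rangle+\sum_{k\ge k_0}\langle\nabla-\Pi_k\nabla,\Pi_{k+1}V\rangle .$$

Choose $k_0$ with $2^{-k_0}\le\sqrt t<2^{1-k_0}$. Lemma 3.2 and (7) bound the absolute value of (6) by

$$Ct^{-1/2}2^{2k_0/3}+Ct^{-1}\sum_{k\ge k_0}2^{-k/3}\le Ct^{-5/6}.$$

As $t\downarrow0$, $\Psi_t\to H$ in $L^1([0,1]^n)$. These functions are uniformly bounded and $U$ has a density, so $\mathrm E\Psi_t(U)\to\mathrm EH(U)$. Integration in $t$ finishes the proof. $\square$

### 3.3. Comparing perturbed samples

For $u\in[0,1]^n$, let $\alpha[u]$ be the uniform empirical process of the points $u_1,\dots,u_n$. For a deterministic or random $u$, let $\mu^t(u)$ be the law of $\alpha[\xi^t(u)]$ restricted to $[a,b]$.

**Lemma 3.4.** *Fix $t>0$. Let $u=u^{(n)}$ and $u'=u'^{(n)}$ be random vectors in $[0,1]^n$. Suppose that $\alpha[u]$ and $\alpha[u']$ converge weakly on $\bar J$ to continuous processes with laws $\nu$ and $\nu'$. Then*

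$$\limsup_{n\to\infty}\|\mu^t(u)-\mu^t(u')\|_{TV}\le\|\nu-\nu'\|_{TV}.$$

**Proof.** Glue Skorokhod representations of the two sequences to a maximal coupling of $\nu$ and $\nu'$. By convexity and dominated convergence, it suffices to treat deterministic $u,u'$ whose empirical processes converge uniformly on $\bar J$ to the same continuous function $w$. We must show that the distance then tends to zero.

Sort both vectors. If $u_i\in J$, then $i/n=u_i+n^{-1/2}(w(u_i)+o(1))$ uniformly in $i$, and similarly for $u_i'$. Hence $u_i-u_i'=o(n^{-1/2})$ uniformly over $A=\{i:u_i,u_i'\in J\}$. It follows that $\sum_{i\in A}(u_i-u_i')^2\to0$. The Gaussian vectors $(u_i+\sqrt tZ_i)_{i\in A}$ and $(u_i'+\sqrt tZ_i)_{i\in A}$ are therefore close in total variation, and we may assume that $u_i=u_i'$ on $A$. Note that $\#A\sim n|J|$.

Call $i$ *exceptional* if $u_i$ and $u_i'$ lie in different members of the partition of $[0,1]$ into $J$ and the two intervals beside it. The number $k$ of exceptional indices is $o(n^{1/2})$.

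Censor every perturbed point by the map $y\mapsto\max(a,\min(y,b))$. The empirical process on $[a,b]$ is almost surely determined by the unordered censored points, and only the exceptional ones have different laws in the two samples.

Let $\kappa$ be the law of a censored uniform point of $J$. It has atoms at $a$ and $b$. The reflecting heat kernel at time $t$ is bounded above and away from zero. So there are constants $D\ge1$ and $\vartheta>0$ such that every censored point has law at most $D\kappa$, and those indexed by $A$ have law at least $\vartheta\kappa$.

We can thus regard each point indexed by $A$ as drawn from $\kappa$ with probability $\vartheta$, independently. Condition on which points are so drawn and on the values of the other non-exceptional points. With probability tending to one, the number $N$ drawn from $\kappa$ exceeds $\vartheta n|J|/2$.

List these $N$ points and the $k$ exceptional ones in random order. The density of this list with respect to $\kappa^{\otimes(N+k)}$ has second moment at most $\mathrm ED^{K}$, where $K$ is the size of the intersection of two independent uniform $k$-subsets of $\{1,\dots,N+k\}$. By Hoeffding's comparison with sampling with replacement [13, Theorem 4],

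$$\mathrm ED^{K}\le(1+Dk/N)^k\le e^{Dk^2/N}\to1 .$$

For both samples, the law of the list is therefore within $o(1)$ of $\kappa^{\otimes(N+k)}$ in total variation. $\square$

### 3.4. Equivalence of the Gaussian limits

**Lemma 3.5.** *On every closed interval $K\subset J^*$ of positive length, the laws of $G$ and $B$ are equivalent.*

**Proof.** Let $\mathcal H^*\subset L^2(0,1)$ consist of the mean zero functions that are constant on each side of $J^*$. Define $\mathcal H\subset\mathcal H^*$ in the same way with $K$ in place of $J^*$. By (P2) and (P4), the forms

$$\Gamma_n(g,\tilde g)=n^{-1}\mathrm E\Big(\sum_ig(U_i)\Big)\Big(\sum_i\tilde g(U_i)\Big)$$

are uniformly bounded on $\mathcal H^*$. They converge on the functions $1_{[0,y]}-y$, $y\in\bar J^*$, whose span is dense. So they converge to a bounded form $\Gamma$, the covariance form of $G$. The covariance form of $B$ is the inner product.

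Let $\Gamma$ also denote the operator on $\mathcal H$ defined by this form. By the Feldman–Hájek theorem [10], the laws are equivalent if $\Gamma-\mathrm{Id}$ is Hilbert–Schmidt and $\Gamma$ is injective.

Let $g\in\mathcal H^*$ and $\gamma$ be Lipschitz, with $\gamma=0$ off $J^*$. Apply (P1) to $\gamma(u_i)\sum_jg(u_j)$ and sum over $i$. This gives

$$\Gamma_n(g,\gamma')-\int g\gamma'=n^{-1}\mathrm E\Big(\sum_jg(U_j)\Big)\Big(\sum_i\gamma(U_i)V_i\Big).$$

By (P2) and density, for all $g\in\mathcal H^*$,

$$\Big|\Gamma(g,\gamma')-\int g\gamma'\Big|\le C\,\Gamma(g,g)^{1/2}|\gamma|_2.\tag{8}$$

Let $e_k$, $k\ge1$, be the non-constant members of the cosine basis of $L^2(K)$, extended by zero. Their closed span has codimension two in $\mathcal H$. The primitive of $e_k$ vanishes off $K$ and has $L^2$ norm at most $1/k$. So (8) gives $|(\Gamma-\mathrm{Id})e_k|_2\le C/k$, and $\Gamma-\mathrm{Id}$ is Hilbert–Schmidt.

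If $g\in\mathcal H$ and $\Gamma(g,g)=0$, then (8) gives $\int g\gamma'=0$ for all $\gamma$ as above. Thus $g$ is constant on $J^*$, hence on $(0,1)$, and so $g=0$. $\square$

### 3.5. Conclusion of the proof of Theorem 2.1

The density $\ell_n$ exists because $U$ has a density. Lemma 3.5 provides $\ell$, and also the corresponding density $\ell_J$ on $\bar J$.

Let $h\ge0$ be a bounded Lipschitz function of the values of a path at finitely many points of $[a,b]$, with $\mathrm Eh(B)=1$. Let $U^0$ be an i.i.d. uniform sample, and let $\tilde U$ have density proportional to $h(\alpha[u])$ on $[0,1]^n$. Then $\alpha[\tilde U]$ converges weakly to the law with density $h$ with respect to that of $B$. By Proposition 3.3 and Lemma 3.4, uniformly over functionals $H$ of the path on $[a,b]$ with $|H|\le1$,

$$\big|\mathrm EH(\alpha_n)-\mathrm E\,h(\alpha[U^0])H(\alpha[\xi^t(U^0)])\big|\le Ct^{1/6}+\mathrm E|\ell_J(B)-h(B)|+o(1).$$

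For each $y$, the difference $\alpha[U^0](y)-\alpha[\xi^t(U^0)](y)$ is a normalized sum of centered i.i.d. terms. Its variance is at most $P(|U_1^0-y|\le\sqrt t|Z_1|)\le2\sqrt t$. We may therefore replace $h(\alpha[U^0])$ by $h(\alpha[\xi^t(U^0)])$ at a cost $C_ht^{1/4}$. Since $\xi^t(U^0)$ has the law of $U^0$, letting $n\to\infty$ and then $t\downarrow0$ gives

$$\limsup_{n\to\infty}\mathrm E|\ell_n(\alpha_n^0)-h(\alpha_n^0)|\le\mathrm E|\ell_J(B)-h(B)| .$$

Now shrink $J$ to $[a,b]$. After subtracting linear interpolations, the parts of $B$ on $[0,a]$ and $[b,1]$ are independent Brownian bridges, independent of $B$ on $[a,b]$. By Blumenthal's zero–one law, the fields $\sigma(B(y),y\in\bar J)$ decrease to $\sigma(B(y),y\in[a,b])$, up to null sets. Reverse martingale convergence gives $\ell_J(B)\to\ell(B)$ in $L^1$. Hence

$$\limsup_{n\to\infty}\mathrm E|\ell_n(\alpha_n^0)-h(\alpha_n^0)|\le\mathrm E|\ell(B)-h(B)|.\tag{9}$$

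The right side can be made arbitrarily small by the choice of $h$, and $\mathrm E|h(\alpha_n^0)-h(B_n)|\to0$. This proves (2). In particular, $\ell_n(\alpha_n^0)$ is uniformly integrable and converges weakly to a strictly positive limit, which gives mutual contiguity. $\square$

**Proof of Corollary 2.2.** Part (i) follows from contiguity.

Part (ii) is Le Cam's third lemma. For bounded continuous $\varphi$,

$$\mathrm E\varphi(\alpha_n,S_n(\alpha_n))=\mathrm E\,\ell_n(\alpha_n^0)\varphi(\alpha_n^0,S_n(\alpha_n^0)),$$

and by (9) this converges to $\mathrm E\,\ell(B)\varphi(B,S)$.

For (iii), [16] provides Brownian bridges $B_n$ with

$$P\Big(\sup_{0\le y\le1}|\alpha_n^0(y)-B_n(y)|>C_0n^{-1/2}\log n\Big)\to0.\tag{10}$$

Change the underlying measure by the density $\ell_n(\alpha_n^0)$. On $[a,b]$, the process $\alpha_n^0$ now has the law of $\alpha_n$. Relation (10) persists by uniform integrability. By (2), the law of $B_n$ on $[a,b]$ is now within $o(1)$ of that of $G$ in total variation. So $B_n$ can be changed into a copy of $G$ on an event of vanishing probability. $\square$

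## 4. Proof of Theorem 2.3

### 4.1. Independent observations

Put $L=\log n$. Let $B=B_n$ be as in (10), extended by zero outside $[0,1]$, and let $M=\|B\|$. As in [8, 21], we view $R_n(y)$ as an increment of $B$ over an interval of length about $n^{-1/2}|B(y)|$. The largest increment will come from a neighborhood, of length of order $L^{-2}$, of the point where $|B|$ is maximal.

Divide $[a,b]$ into $\lceil L^8\rceil$ intervals $\Delta_j$ of equal length $\delta$. Let $z_j$ be the value of $B$ at the left end of $\Delta_j$, and put

$$h_j=n^{-1/2}|z_j|,\qquad M^*=\max_j|z_j|.$$

We have $u_n(y)=\alpha_n(E_n^{-1}(y))+O(n^{-1/2})$ and $E_n^{-1}(y)=y-n^{-1/2}u_n(y)$. By (10) and Lévy's modulus of continuity, uniformly in $j$ and $y\in\Delta_j$,

$$|B(y)-z_j|+|\alpha_n(y)-z_j|+|u_n(y)-z_j|=o_P(L^{-3}).\tag{11}$$

A second application of Lévy's modulus gives, with the same uniformity,

$$R_n(y)=B(y)-B(y-n^{-1/2}z_j)+O_P(n^{-1/4}L^{-1}).$$

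If $y-n^{-1/2}z_j\notin\Delta_j$, both arguments are within $n^{-1/2}M$ of a grid point. There are $O(L^8)$ grid points, so all such increments are $O_P(n^{-1/4}(\log L)^{1/2})$.

Let $\mathcal G$ be generated by the values of $B$ at the grid points and outside $[a,b]$. On an enlarged space, $B$ differs on $\Delta_j$ by an affine function from a Brownian motion $W_j$, where the $W_j$ are independent of each other and of $\mathcal G$. The slopes are uniformly $O_P(1/\delta)$, so they contribute $O_P(n^{-1/2}L^8)$ to the increments. Define

$$R^*=\max_j\,\sup\{|W_j(y)-W_j(y')|:\ y,y'\in\Delta_j,\ |y-y'|=h_j\},$$

omitting any $j$ with $z_j=0$. Then

$$\|R_n\|=\max\big(R^*,\,O_P(n^{-1/4}(\log L)^{1/2})\big)+O_P(n^{-1/4}L^{-1}).\tag{12}$$

Let $T_n^*$ be $T_n$ with $R^*$ and $M^*$ in place of $\|R_n\|$ and $\|\alpha_n\|$. Fix $x$ and define the $\mathcal G$-measurable quantities

$$v^2=x+\log\frac{128\,n(M^*)^2}{\pi L^3},\qquad r^2=n^{-1/2}M^*v^2,\qquad v_j=\frac r{\sqrt{h_j}}=v\Big(\frac{M^*}{|z_j|}\Big)^{1/2}.$$

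Since $M^*$ is bounded away from $0$ and $\infty$ in probability, $v^2=L+O_P(\log L)$. With $\varpi$ as in Lemma A.1, Brownian scaling gives, with probability tending to one,

$$P(T_n^*\le x\mid\mathcal G)=P(R^*\le r\mid\mathcal G)=\prod_j\big(1-\varpi(\delta/h_j-1,\,v_j)\big).$$

Put $\lambda_j=2\delta h_j^{-1}v_j\phi(v_j)$. Since $\phi(v)=e^{-x/2}L^{3/2}/(16n^{1/2}M^*)$, we have

$$\lambda_j=\delta\,e^{-x/2}\,\frac{vL^{3/2}}{8(M^*)^2}\cdot\frac{v_j^3\phi(v_j)}{v^3\phi(v)}.\tag{13}$$

The last ratio is at most one, so $\max_j\lambda_j=O_P(L^{-6})$. By Lemma A.1, the product above equals $\exp(-(1+o_P(1))\sum_j\lambda_j)$.

Let $\theta=L/(2M)$. The last ratio in (13) is

$$\Big(\frac{M^*}{|z_j|}\Big)^{3/2}\exp\Big(-\frac{v^2(M^*-|z_j|)}{2|z_j|}\Big).$$

If $M^*-|z_j|\le L^{-2/3}$, then by (11) it equals $(1+o_P(1))e^{-\theta(M-|B(y)|)}$, uniformly over such $j$ and $y\in\Delta_j$. For the other $j$, both expressions are uniformly smaller in probability than any power of $1/L$. Therefore

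$$\sum_j\lambda_j=(1+o_P(1))\tfrac12e^{-x/2}\mathcal J(\theta)+o_P(1),$$

where

$$\mathcal J(\theta)=\theta^2\int_a^be^{-\theta(M-|B(y)|)}\,dy .$$

The path $B$ is within $o_P(1)$ of a $\mathcal G$-measurable path. So for every bounded Lipschitz functional $\varphi$, Lemma A.2 gives

$$\mathrm E\,\varphi(B)1_{\{T_n^*\le x\}}\to\mathrm E\varphi(B)\cdot\mathrm E\exp\big(-\tfrac12e^{-x/2}\mathcal J_\infty\big)=\frac{\mathrm E\varphi(B)}{I_0(2e^{-x/4})^2}.$$

In particular $T_n^*$ is tight, so $R^*$ is of exact order $n^{-1/4}L^{1/2}$ in probability. Now (11) and (12) give $T_n-T_n^*=o_P(1)$. This proves the limit law, and the asymptotic independence of $T_n$ from $\alpha_n$ on all of $[0,1]$.

### 4.2. Linear processes

Choose $a'<a$ and $b'>b$ such that (K) holds on $[a',b']$. On the event $\{E_n(a')<a,\ E_n(b')>b\}$, the statistic $T_n$ is a functional of $\alpha_n$ restricted to $[a',b']$. This event has probability tending to one in both models. The assertion follows from Section 4.1 and Corollary 2.2(ii), applied on $[a',b']$.

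Finally, if $f$ is Lipschitz and (K) holds, then $Q'=1/f(Q)$ is Lipschitz near $[a,b]$. Since $Q_n=Q(E_n^{-1})$, we get $\|f(Q)q_n-u_n\|=O_P(n^{-1/2})$. This changes $T_n$ by $o_P(1)$. $\square$

## 5. Remarks

**Remark 5.1.** Sections 3.2–3.5 use only the conclusions of Proposition 3.1. Theorem 2.1, Corollary 2.2 and the limit law for $T_n$ therefore hold for any array with uniform marginals that has these properties, with $G$ its centered Gaussian limit. Neither stationarity nor mixing is needed.

**Remark 5.2.** Condition (A2) cannot simply be dropped. Let $X_i=X_{i-1}/2+\epsilon_i$ with $\epsilon$ uniform on $\{0,1\}$. Then $X_1$ is uniform on $[0,2]$, and (A1), (A3) and (K) hold. With probability tending to one, two of the $U_i$ in $[1/4,3/4]$ have ratio exactly $2$. For an i.i.d. sample this event has probability zero.

**Remark 5.3.** Theorem 2.1 is false in general for $[a,b]=[0,1]$. Take $X_i=\epsilon_i+\epsilon_{i-1}/2$ with Cauchy innovations. The observation following the sample maximum equals half of that maximum, up to $O_P(1)$. In an i.i.d. sample from $F$, the probability that some observation lies within $\log n$ of half the maximum tends to zero.

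**Remark 5.4.** Contiguity transfers statements in probability and in distribution, but not almost sure ones. Our results thus do not contain the almost sure bounds of [17, 22], which also do not require (A3). We do not know whether (A3) is needed in Theorem 2.1.

## Appendix

Here we prove the two Brownian lemmas used in Section 4.1.

**Lemma A.1.** *Let $Y(s)=W(s+1)-W(s)$, where $W$ is a Brownian motion, and let $\varpi(\tau,v)=P(\sup_{0\le s\le\tau}|Y(s)|>v)$. If $\tau,v\to\infty$ and $\tau v\phi(v)\to0$, then $\varpi(\tau,v)\sim2\tau v\phi(v)$.*

**Proof.** The process $Y$ is stationary and Gaussian with covariance $(1-|s|)_+$. For fixed $k$, Pickands' theorem [19] gives $P(\sup_{[0,k]}Y>v)\sim kv\phi(v)$. Since $\mathrm{Var}(Y(s)-Y(s'))\le2$, Gaussian concentration bounds the probability of crossing both $v$ and $-v$ on $[0,k]$ by $e^{-(1+o(1))v^2}$. Hence $\varpi(k,v)\sim2kv\phi(v)$.

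Pieces of $Y$ separated by unit gaps are independent, so

$$1-(1-\varpi(k,v))^{\lfloor\tau/(k+1)\rfloor}\le\varpi(\tau,v)\le\lceil\tau\rceil\varpi(1,v).$$

Let $\tau,v\to\infty$ and then $k\to\infty$. $\square$

The next lemma rests on the Bessel behavior of Brownian motion near its maximum, which is used in a similar way in [1].

**Lemma A.2.** *As $L\to\infty$, $(B,\mathcal J(L/(2M)))\Rightarrow(B,\mathcal J_\infty)$, where $\mathcal J_\infty$ is independent of $B$ and*

$$\mathrm Ee^{-s\mathcal J_\infty}=I_0(\sqrt{8s})^{-2},\qquad s\ge0 .$$

**Proof.** Call a weak convergence *mixing* if it holds, with the same limit, under every absolutely continuous change of measure. Equivalently, it holds jointly with any fixed random element, and the limit is independent of that element.

Let $\mathcal R(t)$ and $\mathcal R(-t)$, $t\ge0$, be independent three-dimensional Bessel processes started at zero. For fixed $\sigma_-,\sigma_+>0$, scaling gives

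$$\Big((cL)^2\int_{-\sigma_-}^{\sigma_+}e^{-cL\mathcal R(t)}dt\Big)_{c>0}\Rightarrow\Big(c^2\int_{\mathbb R}e^{-c\mathcal R(t)}dt\Big)_{c>0}\tag{14}$$

in the locally uniform topology. Changing $\sigma_\pm$ to other positive values changes the left side by $o(1)$ almost surely. So (14) also holds for random $\sigma_\pm>0$. Moreover, since $\sigma_\pm$ may be arbitrarily small and the germ field of $\mathcal R$ at zero is trivial, the convergence is mixing.

Suppose that $b-a<1$, and let $\sigma$ be the point where $B$ attains its maximum on $[a,b]$. The increments of $B$ on $[a,b]$ have a law absolutely continuous with respect to those of Brownian motion. For Brownian motion, given the time of the maximum, the two pieces seen from the maximum are independent meanders [9]. The law of a meander is absolutely continuous with respect to that of the three-dimensional Bessel process [14]. Hence (14) remains true and mixing with $B(\sigma)-B(\sigma+t)$ in place of $\mathcal R(t)$ on the left, and with $\sigma_-=\sigma-a$, $\sigma_+=b-\sigma$.

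The same holds for $-B$. Almost surely the maxima of $B$ and $-B$ differ, and only the larger one contributes to $\mathcal J(cL)$, up to an exponentially small term. So $(\mathcal J(cL))_{c>0}$ converges, in the mixing sense, to the right side of (14). For $[a,b]=[0,1]$ this follows by passing to slightly smaller intervals, since $|B|$ attains its maximum in the interior.

By scaling, every coordinate of the limit has the law of $\mathcal J_\infty=\int_{\mathbb R}e^{-\mathcal R(t)}dt$. Substituting $c=1/(2M)$ gives the asserted convergence and independence.

It remains to compute the Laplace transform. Let $w$ solve $w''=2se^{-x}w$ with $w(0)=0$ and $w'(0)=1$. This solution grows linearly. Another solution is $I_0(\sqrt{8s}\,e^{-x/2})$, and comparing their Wronskian at $0$ and at $\infty$ gives $w'(\infty)=I_0(\sqrt{8s})$. By Itô's formula,

$$\frac{w(\mathcal R(t))}{\mathcal R(t)}\exp\Big(-s\int_0^te^{-\mathcal R(t')}dt'\Big),\qquad t\ge0,$$

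is a bounded martingale started at $1$. Letting $t\to\infty$ gives $\mathrm E\exp(-s\int_0^\infty e^{-\mathcal R})=1/w'(\infty)$. The two halves of $\mathcal R$ are independent, so the formula follows. $\square$
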